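\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\cF}{{\cal F}}
\newcommand{\cD}{{\cal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gain}{\mathrm{gain}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Rounding the Euclidean k-Means LP\\without Extra Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Euclidean $k$-Means problem asks for $k$ centers that minimize the total squared distance from $n$ given points to their nearest centers. Grandoni et al.\ [IPL'22] showed that the integrality gap of its standard LP lies between $1.2157$ and $6.12903$. Much better approximation ratios have been found since. However, the recent algorithms go through solutions with more than $k$ centers, and they do not bound this gap.

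We prove that the integrality gap is at most $9/2$ in every dimension, provided that the input points are allowed as centers. The rounding opens at most $k$ input points and uses no Lagrangian relaxation. We also prove a bound of $2$, with centers placed anywhere, for fractional solutions in which each point is shared by at most two clusters. This class covers the half-integral solutions, such as the one behind the $1.2157$ lower bound, and the convex combinations of two clusterings.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of Euclidean $k$-Means consists of a set $\cD$ of $n$ \emph{demands} in $\mathbb{R}^\ell$ and an integer $k\in[1,n]$. The cost of a set $S$ of at most $k$ \emph{centers} is $\sum_{j\in\cD}d^2(j,S)$, where $d$ is the Euclidean distance. We denote the minimum cost by $OPT_k$. One can equally look for a partition of $\cD$ into at most $k$ \emph{clusters}, where a cluster $C$ with centroid $\mu_C$ costs $w_C=\sum_{j\in C}d^2(j,\mu_C)$.

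The problem is APX-hard \cite{ACKS15}, and local search gives a $9+\eps$ approximation \cite{KMNPSW04}. Ahmadian et al.~\cite{ANSW20} obtained the ratio $6.357$ with respect to the standard LP relaxation. Grandoni, Ostrovsky, Rabani, Schulman and Venkat \cite{GORSV22} lowered it to $6.12903$. They also proved that the integrality gap is at least $\frac{16+\sqrt5}{15}>1.2157$, by means of a half-integral solution on two regular pentagons. Cohen-Addad et al.~\cite{CEMN22} pushed the primal-dual approach to $5.912$. We know of no published upper bound on the integrality gap below this value.

The approximation ratio has since dropped to $4+\eps$ \cite{CCGGLW26,BGHLWW26}, to $3+\ln 2+\eps$ \cite{ACCGGLSW26}, and to $11/3+\eps$ \cite{BGHLSVWW26}. These algorithms first open more than $k$ centers. In the tradition of Li and Svensson \cite{LS16}, they then deal with the surplus by arguments that refer to the integral optimum. They therefore do not say how far $OPT_k$ can be from the LP value for the same $k$. That ratio is the relevant one when the LP value serves as a certificate for a given clustering, or when it is used to compare different values of $k$ as in \cite{BCFJJL25}.

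Our first result bounds this ratio by a direct rounding (see Section \ref{sec:general}). It applies to the standard relaxation $LP_{\text{k-Means}}$ over a set $\cF$ of candidate centers, and to the cluster relaxation $LP'_{\text{k-Means}}$ used in \cite{GORSV22}. Both are defined below.

\begin{theorem}\label{thr:general}
There is a deterministic polynomial-time algorithm that, given a feasible solution of value $L$ to $LP_{\text{k-Means}}$ or to $LP'_{\text{k-Means}}$, returns a set $S\subseteq\cD$ of at most $k$ centers with cost at most $\frac92L$. Hence the integrality gap of $LP'_{\text{k-Means}}$ is at most $\frac92$, and so is that of $LP_{\text{k-Means}}$ whenever $\cD\subseteq\cF$.

If $d^2$ satisfies the triangle inequality on $\cD$, as it does for $\cD\subseteq\{0,1\}^\ell$, then $\frac92$ can be replaced by $3$.
\end{theorem}

The randomized version of the algorithm is short. Order the demands at random, let every fractional cluster hand its value to its first demand, and apply dependent rounding to the values received. This version never looks at the distances.

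Our second result concerns a class of solutions that contains the one in the pentagon example (see Section \ref{sec:two}). A \emph{fractional partition} is a feasible solution to $LP'_{\text{k-Means}}$ that covers every demand exactly once.

\begin{theorem}\label{thr:two}
Given a fractional partition of value $L$ in which every demand belongs to at most two clusters of the support, one can compute in polynomial time a partition of $\cD$ into at most $k$ clusters of total cost at most $2L$. The same holds for any half-integral solution of value $L$ to $LP_{\text{k-Means}}$ or to $LP'_{\text{k-Means}}$.
\end{theorem}

So no half-integral construction, in any dimension, can raise the lower bound of \cite{GORSV22} above $2$. Applied to a convex combination of two optimal clusterings, the theorem also shows that $OPT_k$ is convex in $k$ up to a factor $2$: if $k=\theta k_1+(1-\theta)k_2$ with $\theta\in[0,1]$, then $OPT_k\leq 2(\theta\, OPT_{k_1}+(1-\theta)OPT_{k_2})$.

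We do not determine the integrality gap, and we leave open whether the factor $2$ extends to all fractional solutions. Viewed only as an approximation algorithm, Theorem \ref{thr:general} does not improve on the ratio $11/3+\eps$ for general instances.

\subsection{Preliminaries}

For a finite set $\cF\subset\mathbb{R}^\ell$, the standard relaxation is:
\begin{align*}
\min\ & \sum_{i\in\cF,j\in\cD}x_{ij}\,d^2(j,i) & LP_{\text{k-Means}}\\
s.t.\ & \sum_{i\in\cF}x_{ij}\geq 1 & \forall j\in\cD\\
& 0\leq x_{ij}\leq y_i & \forall i\in\cF,\ \forall j\in\cD\\
& \sum_{i\in\cF}y_i\leq k
\end{align*}
The cluster relaxation has one variable for each nonempty $C\subseteq\cD$. Its solutions are given by listing their support.
\begin{align*}
\min\ & \sum_{C}w_Cx_C & LP'_{\text{k-Means}}\\
s.t.\ & \sum_{C\ni j}x_C\geq 1 & \forall j\in\cD\\
& \sum_Cx_C\leq k,\qquad x\geq 0
\end{align*}

A solution to either LP can be turned in polynomial time into a fractional partition of no larger value. For $LP'_{\text{k-Means}}$, as long as some demand $j$ is covered more than once, move value from a cluster $C\ni j$ to $C\setminus\{j\}$. For $LP_{\text{k-Means}}$, first decrease $x$ until $\sum_ix_{ij}=1$ for all $j$. Then, for each $i$ and each $C$, add to $x_C$ the length of the set of $\tau\in(0,y_i]$ with $C=\{j:x_{ij}\geq\tau\}$. The value does not grow because $w_C\leq\sum_{j\in C}d^2(j,i)$. Empty clusters are discarded. Both transformations preserve half-integrality, so from now on we only consider fractional partitions.

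We set $w_\emptyset=0$ and $z_+=\max\{z,0\}$. We will use the following standard identities. In \eqref{eq:remove}, $R$ is a proper subset of $C$. In \eqref{eq:merge}, $B_1,\ldots,B_h$ is a partition of $C$ into nonempty sets.
\begin{align}
|C|\,w_C&=\sum_{\{i,j\}\subseteq C}d^2(i,j),\label{eq:pairs}\\
w_C-w_{C\setminus R}&=\sum_{j\in R}\|j-\mu_C\|^2+\frac{1}{|C\setminus R|}\Big\|\sum_{j\in R}(j-\mu_C)\Big\|^2,\label{eq:remove}\\
w_C-\sum_{a}w_{B_a}&=\sum_{a<b}\frac{|B_a||B_b|}{|C|}\,d^2(\mu_{B_a},\mu_{B_b}).\label{eq:merge}
\end{align}

\section{Rounding an Arbitrary Fractional Solution}
\label{sec:general}

This section proves Theorem \ref{thr:general}. Section \ref{sec:algorithm} describes a process that opens at most $k$ centers in expectation, and reduces its analysis to an inequality about two demands. Section \ref{sec:basic} proves this inequality with factor $5$, and Section \ref{sec:refined} refines the factor to $9/2$. Section \ref{sec:exact} enforces the budget $k$ at no loss.

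We borrow several ideas. Assigning each object to its first eligible element in a random order is familiar from \cite{CKR04}, and summing the effect of a random pivot over small sets of points is as in \cite{ACN08}. Bundling the fractional centers of one demand goes back to facility location \cite{CS03}. Our potential is a variant of the one of Byrka et al.~\cite{BGHLWW26}, which charges the missing assignment of a demand to its nearest open center. The main difference is that, in our process, the clusters that get deleted do not depend on which centers get opened. This is what allows us to meet the budget exactly.

\subsection{A Pivoting Algorithm}
\label{sec:algorithm}

Let $x$ be a fractional partition of value $L$. Initially all the clusters in its support are \emph{alive}, and $S=\emptyset$. At any time, let $s_j$ be the total $x$-value of the alive clusters that contain $j$, and let $t_j=1-s_j$. We repeat the following step as long as some cluster is alive:
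\begin{quote}
Choose a \emph{pivot} $i$ uniformly among the demands with $s_i>0$, and set $q_i=s_i$. Add $i$ to $S$ with probability $q_i$, using an independent coin. Whatever the outcome, delete all the alive clusters that contain $i$.
\end{quote}
We set $q_j=0$ for the demands that never become pivots. There are at most $n$ steps. Each cluster is deleted once, so $\sum_jq_j=\sum_Cx_C\leq k$. The first pivot has $q_i=1$, so the final set $S$ is nonempty.

Let $M$ be the largest squared distance between two demands. Let $b_j=d^2(j,S)$, with $b_j=M$ when $S=\emptyset$. In both cases
\begin{equation}\label{eq:lip}
\big|\sqrt{b_i}-\sqrt{b_j}\big|\leq d(i,j)\qquad\forall i,j\in\cD.
\end{equation}
For parameters $\rho\geq 3$ and $\gamma\in[0,\frac34]$, to be fixed later, define
$$
g(t)=t+\gamma t^2(1-t),\qquad\qquad \Phi=\rho\sum_{C\text{ alive}}x_Cw_C+\sum_{j\in\cD}g(t_j)\,b_j .
$$
On $[0,1]$ the derivative $g'$ is concave and takes values in $[\frac14,\frac54]$. Moreover $g(0)=0$, $g(1)=1$ and $t\leq g(t)\leq1$. At the beginning $\Phi=\rho L$, and at the end $\Phi$ is the cost of $S$. Our goal is to show that no step increases $\Phi$ in expectation.

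Fix the current state, and let $r_{ij}\leq\min\{s_i,s_j\}$ be the total value of the alive clusters that contain both $i$ and $j$. If the pivot is $i$, then $t_j$ grows by $r_{ij}$, and with probability $s_i$ the value $b_j$ becomes $\min\{b_j,d^2(i,j)\}$. So the expected change of $g(t_j)b_j$ is
$$
\Delta_{ij}=g(t_j+r_{ij})\Big(b_j-s_i\big(b_j-d^2(i,j)\big)_+\Big)-g(t_j)b_j.
$$
In particular $\Delta_{ii}=(t_i-g(t_i))b_i\leq0$.

A pivot with $s_i=0$ would change nothing, so we may sum the expected changes over all $i\in\cD$. By \eqref{eq:pairs}, the decreases of the first term of $\Phi$ add up to
$$
\rho\sum_{C\text{ alive}}x_C|C|w_C=\rho\sum_{\{i,j\}\subseteq\cD}r_{ij}\,d^2(i,j).
$$
It is therefore enough to prove that any two distinct demands satisfy
\begin{equation}\label{eq:goal}
\Delta_{ij}+\Delta_{ji}\leq\rho\,r_{ij}\,d^2(i,j).
\end{equation}

\subsection{A First Analysis}
\label{sec:basic}

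Write $\Delta=\Delta_{ij}+\Delta_{ji}$ and $r=r_{ij}$. Let $(s,t,b)$ and $(s',t',b')$ be the data of the two demands, named so that $b'\geq b$. If $r=0$ then $\Delta\leq0$, so assume $r>0$. Define
\begin{align*}
\delta&=g(t+r)-g(t), & A&=t\,g(t'+r)-g(t'),\\
\delta'&=g(t'+r)-g(t'), & B&=g(t)+g(t')-t\,g(t'+r)-t'g(t+r).
\end{align*}
The properties of $g$ give $0\leq\delta,\delta'\leq\frac54r$ and $B\geq0$. If $d(i,j)=0$, then $b=b'$ and $\Delta=-Bb\leq0$. Otherwise we scale distances so that $d(i,j)=1$, and get
$$
\Delta=\delta'b'-s\,g(t'+r)(b'-1)_++\delta b-s'g(t+r)(b-1)_+.
$$
Replacing $b$ and $b'$ by $\max\{b,1\}$ and $\max\{b',1\}$ preserves \eqref{eq:lip} and does not decrease this expression. So we can assume $b'\geq b\geq1$, in which case
\begin{equation}\label{eq:linear}
\Delta=\delta+\delta'+A(b'-b)-B(b-1).
\end{equation}
If $A\leq0$, then $\Delta\leq\frac52r$ and \eqref{eq:goal} holds. From now on we assume $A>0$. This implies $t\geq t\,g(t'+r)>g(t')\geq t'$. Let $e=t-t'\in(0,t]$.

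\begin{lemma}\label{lem:AB}
One has $B\geq te$ and $A\leq\kappa\,re$, where $\kappa=1+\frac{25}{64}\gamma$.
\end{lemma}
\begin{proof}
Let $u=t'+r$. Since $r\leq1-t$, we have $u\leq1-e$. Using $g(u)\leq g(1-e)$ and $g(t+r)\leq1$,
$$
B\geq te+\gamma\big(t^2(1-t)+t'^2(1-t')-te(1-e)^2\big).
$$
As $t\geq e$ and $1-t'\geq e$, the expression multiplying $\gamma$ is at least
$$
e\big(t(1-t)+(t-e)^2-t(1-e)^2\big)=e^3(1-t)\geq0.
$$
This proves the first bound.

For the second one, write $A/e=g(u)-\frac{g(t')-t'g(u)}{t-t'}$. The numerator is nonnegative. Hence, for fixed $t'$ and $r$, the ratio $A/e$ is largest at $t=1-r$, where $e=1-u$. Thus
$$
\frac Ae\leq\frac{(1-r)g(u)-g(t')}{1-u}=r+\gamma r\Big(u(1-u)+t'-\frac{t'^2}{1-u}\Big).
$$
We conclude by observing that $t'-\frac{t'^2}{1-u}\leq\frac{1-u}{4}$ and $(1-u)(u+\frac14)\leq\frac{25}{64}$.
\end{proof}

Let $\sqrt b=1+z$ with $z\geq0$. Then $b-1=2z+z^2$, and $b'-b\leq3+2z$ by \eqref{eq:lip}. From \eqref{eq:linear},
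$$
\Delta\leq\delta+\delta'+3A+2(A-B)z-Bz^2\leq\delta+\delta'+3A+\frac{(A-B)_+^2}{B}.
$$
By Lemma \ref{lem:AB} and $e\leq t$ we obtain
\begin{equation}\label{eq:master}
\Delta\leq\delta+\delta'+3A+(\kappa r-t)_+^2.
\end{equation}

\paragraph{The choice $\gamma=0$.} Here $\delta=\delta'=r$, $\kappa=1$ and $A\leq rt$. Hence $\Delta\leq2r+3rt+r(1-t)\leq5r$, and \eqref{eq:goal} holds with $\rho=5$.

If $d^2$ satisfies the triangle inequality on $\cD$, then $b'-b\leq1$ because $S\subseteq\cD$. In that case \eqref{eq:linear} gives $\Delta\leq2r+A\leq3r$, and we can take $\rho=3$.

\subsection{A Refined Analysis}
\label{sec:refined}

The factor $5$ arises when $t$ is close to $1$ and $t'$ is close to $0$. A positive $\gamma$ lets a demand store some potential while $t_j$ is moderate, and release it as $t_j$ approaches $1$. We fix $\gamma=\frac34$, so that $\kappa<1.3$, and we prove \eqref{eq:goal} for $\rho=\frac92$.

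Let $h(v)=g'(v)-1=\frac32v-\frac94v^2$, and note that $h\leq\frac14$. Set $v=t+\frac r2$ and $v'=t'+\frac r2$. Since $g'$ is concave, $\delta\leq r(1+h(v))$ and $\delta'\leq r(1+h(v'))$. Furthermore $A=t\delta'-s\,g(t')\leq t\delta'-rt'$. Using $t-t'=v-v'$, we get
$$
\frac{\delta+\delta'+3A}{r}\leq2+3v+h(v)+\psi,\qquad\text{where}\quad\psi=(1+3t)h(v')-3v'.
$$
Since $2+3v+h(v)=\frac{17}4-\frac94(1-v)^2$, inequality \eqref{eq:master} yields
\begin{equation}\label{eq:refined}
\frac\Delta r\leq\frac{17}4-\frac94(1-v)^2+\psi+\frac{(1.3r-t)_+^2}{r}.
\end{equation}
We distinguish two cases.

\paragraph{Case A: $t\geq1.3r$.} The last term of \eqref{eq:refined} vanishes. If $h(v')\leq0$ then $\psi\leq0$. Otherwise $\psi\leq4h(v')-3v'=3v'-9v'^2\leq\frac14$. Either way $\Delta\leq\frac92r$.

\paragraph{Case B: $t<1.3r$.} From $h\leq\frac14$ and $v'\geq\frac r2$ we get $\psi\leq\frac{1+3t}4-\frac32r$. Therefore
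$$
\psi+\frac{(1.3r-t)^2}{r}\leq\frac14+0.19r-1.85t+\frac{t^2}{r}\leq\frac14+0.19-0.55t.
$$
If $t\geq0.4$, this is at most $\frac14$. If $t<0.4$, then $r\leq1-t$ gives $1-v\geq\frac{1-t}2>0.3$, so $\frac94(1-v)^2>0.19$. In both situations \eqref{eq:refined} gives $\Delta\leq\frac92r$.

\subsection{From Independent Coins to $k$ Centers}
\label{sec:exact}

For $q\in[0,1]^{\cD}$, suppose that each demand $i$ is opened independently with probability $q_i$. Then the expectation of $b_j$ is
$$
F_j(q)=\int_0^M\prod_{i\,:\,d^2(i,j)\leq\tau}(1-q_i)\;d\tau ,
$$
which can be computed in polynomial time. Let $F=\sum_jF_j$.

The alive clusters, the values $t_j$ and the vector $q$ are determined by the sequence of pivots alone. So, for any initial sequence of pivots, we can compute the expectation of $\Phi$ over the coins. Inequality \eqref{eq:goal} holds for every outcome of the earlier coins. Averaging over these outcomes, some next pivot with $s_i>0$ does not increase the expectation of $\Phi$. By always choosing such a pivot we obtain, deterministically, a vector $q$ with
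$$
\sum_jq_j\leq k\qquad\text{and}\qquad F(q)\leq\rho L.
$$

We now apply pipage rounding \cite{AS04}. Take two fractional coordinates $q_i,q_{i'}$ and consider the segment of vectors in $[0,1]^{\cD}$ obtained by replacing them with $q_i+\eta$ and $q_{i'}-\eta$. Each product in the definition of $F$ is concave in $\eta$. Hence $F$ does not increase at one of the two endpoints of the segment, and there one more coordinate is integral. We repeat this until at most one coordinate is fractional. We round that coordinate up, which cannot increase $F$.

The result is the indicator vector of a set $S\subseteq\cD$ that contains the first pivot. It has $|S|\leq\lceil\sum_jq_j\rceil\leq k$ and cost at most $\rho L$. Theorem \ref{thr:general} follows.

For the randomized version mentioned in Section \ref{sec:intro}, choose the pivots at random and choose each endpoint so that $\E[\eta]=0$, as in \cite{S01}. By concavity the same bound holds in expectation.

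\section{Solutions with at Most Two Clusters per Demand}
\label{sec:two}

This section proves Theorem \ref{thr:two}. The main case is the half-integral one, which takes up Sections \ref{sec:half} and \ref{sec:triangles}. Convex combinations of two clusterings are handled in Section \ref{sec:bipoint}, and Section \ref{sec:together} combines the two cases.

\subsection{Half-Integral Solutions}
\label{sec:half}

A \emph{double cover} is a family $(C_u)_{u\in U}$ of subsets of $\cD$, possibly with repetitions, such that each demand belongs to exactly two of them. A half-integral fractional partition of value $L$ is a double cover with $|U|\leq2k$ and $\sum_uw_{C_u}=2L$.

\begin{lemma}\label{lem:half}
Given a double cover, one can compute in polynomial time a partition of $\cD$ into at most $\lfloor|U|/2\rfloor$ clusters of total cost at most $\sum_{u\in U}w_{C_u}$.
\end{lemma}

Consider the graph on $U$ with an edge $uv$ whenever $u\neq v$ and $C_u\cap C_v\neq\emptyset$. We call $C_u\cap C_v$ the \emph{class} of $uv$, and we let $m_{uv}$ be its size. The classes partition $\cD$. For an edge $uv$ and $G=C_u\cup C_v$, define
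$$
\gain(uv)=\big(w_{C_u}+w_{C_v}-w_G\big)+\sum_{z\neq u,v}\big(w_{C_z}-w_{C_z\setminus G}\big).
$$
The algorithm picks an edge with nonnegative gain and outputs $G$ as a cluster. It then recurses on $(C_z\setminus G)_{z\neq u,v}$, which is a double cover of $\cD\setminus G$ with two fewer sets. Lemma \ref{lem:half} follows by induction once we show that
\begin{equation}\label{eq:gain}
\sum_{uv}m_{uv}\,\gain(uv)\geq0.
\end{equation}

Costs are additive over the coordinates, so it is enough to prove \eqref{eq:gain} for $\ell=1$. Every set appearing in $\gain(uv)$ is a union of classes. Suppose that we move all the demands of a class $E$ to $\mu_E$. By \eqref{eq:merge}, the cost of each such set containing $E$ drops by $w_E$. So $\gain(uv)$ drops by $w_E$ if $E\subseteq G$, and is unchanged otherwise. We can therefore assume that the class of $uv$ sits at a single point $p_{uv}\in\mathbb{R}$.

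Let $n_u=|C_u|$ and $\mu_u=\mu_{C_u}$. For each ordered pair $(u,v)$ of adjacent nodes, let $a_{uv}=n_u-m_{uv}$ and define $\xi_{uv}$ by
$$
\mu_u-p_{uv}=a_{uv}\,\xi_{uv}.
$$
If $a_{uv}=0$ then $\mu_u=p_{uv}$, and we set $\xi_{uv}=0$. By \eqref{eq:remove}, removing the class of $uv$ from $C_u$ saves
$$
L_{uv}=m_{uv}\,a_{uv}\,n_u\,\xi_{uv}^2 .
$$
Thus a node $z$ adjacent to $u$ but not to $v$ contributes $L_{zu}$ to $\gain(uv)$. If $z$ is adjacent to both, we write its contribution as $L_{zu}+L_{zv}+I_z(uv)$, which defines the correction $I_z(uv)$. Let $T$ denote the sum of $m_{uv}I_z(uv)$ over all edges $uv$ and all common neighbors $z$ of $u$ and $v$.

We group the other terms of \eqref{eq:gain} by edge. Fix an edge $uv$, and abbreviate $m=m_{uv}$, $a=a_{uv}$, $a'=a_{vu}$, $\xi=\xi_{uv}$, $\xi'=\xi_{vu}$ and $N=|G|=n_u+a'=n_v+a$. Place the origin at $p_{uv}$. The formula $w_C=\sum_{j\in C}j^2-|C|\mu_C^2$ gives
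$$
w_{C_u}+w_{C_v}-w_G=\frac{(n_ua\xi+n_va'\xi')^2}{N}-n_ua^2\xi^2-n_va'^2\xi'^2 .
$$
The term $L_{uv}$ appears in the gain of every edge $vz$ with $z\neq u$, and these edges have total weight $a'$. Likewise $L_{vu}$ appears with total weight $a$. So the edge $uv$ accounts for
$$
m\left(\frac{(n_ua\xi+n_va'\xi')^2}{N}+n_ua(a'-a)\xi^2+n_va'(a-a')\xi'^2\right)=m\,\frac{aa'n_un_v}{N}\,(\xi+\xi')^2 .
$$
The equality follows from $n_ua+N(a'-a)=a'n_v$ and the symmetric identity. Since $N\leq n_u+n_v$, we conclude that
\begin{equation}\label{eq:squares}
\sum_{uv}m_{uv}\,\gain(uv)\geq T+\sum_{uv}m_{uv}\,\frac{a_{uv}a_{vu}n_un_v}{n_u+n_v}\,(\xi_{uv}+\xi_{vu})^2 .
\end{equation}
For a triangle-free graph, such as the pentagon, $T=0$ and we are done.

\subsection{Triangles}
\label{sec:triangles}

In general $T$ may be negative. We show that the squares in \eqref{eq:squares} pay for it.

\begin{lemma}\label{lem:triangle}
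Let the nodes $1,2,3$ form a triangle, and let $\Pi=m_{12}m_{23}m_{31}$. Then
$$
m_{23}I_1(23)+m_{31}I_2(31)+m_{12}I_3(12)\geq-\Pi\sum_{uv}\frac{(\xi_{uv}+\xi_{vu})^2}{\frac{m_{uz}}{a_{uv}n_u}+\frac{m_{vz}}{a_{vu}n_v}},
$$
where $uv$ ranges over the three edges and $z$ denotes the third node.
\end{lemma}
\begin{proof}
Indices are taken modulo $3$. For each node $i$ let
$$
m_i^\pm=m_{i,i\pm1},\qquad a_i^\pm=a_{i,i\pm1},\qquad f_i^\pm=\pm\,\xi_{i,i\pm1},\qquad c_i^\pm=\frac{a_i^\pm n_i}{m_i^\mp},\qquad o_i=n_i-m_i^+-m_i^- .
$$
Note that $a_i^\pm=o_i+m_i^\mp>0$. If $o_i>0$, then by \eqref{eq:remove} the correction at node $i$ equals
$$
\frac{(m_i^+a_i^+f_i^+-m_i^-a_i^-f_i^-)^2}{o_i}-a_i^+(m_i^+f_i^+)^2-a_i^-(m_i^-f_i^-)^2=m_i^+m_i^-J_i,
$$
where
$$
J_i=\frac{a_i^+a_i^-}{o_i}(f_i^+-f_i^-)^2-a_i^+(f_i^+)^2-a_i^-(f_i^-)^2 .
$$
If $o_i=0$, then $C_i$ consists of just two classes, which forces $f_i^+=f_i^-$. In this case $w_{C_i}=L_{i,i+1}=L_{i,i-1}=m_i^+m_i^-n_i(f_i^+)^2$. The correction is again $m_i^+m_i^-J_i$, provided that we read the first term of $J_i$ as $0$. After division by $\Pi$, the claim becomes
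\begin{equation}\label{eq:hexagon}
\sum_iJ_i+\sum_i\frac{(f_i^+-f_{i+1}^-)^2}{1/c_i^++1/c_{i+1}^-}\geq0 .
\end{equation}

We need two properties of $J_i$. They hold for all real values of $f_i^\pm$, subject to $f_i^+=f_i^-$ when $o_i=0$.
\begin{itemize}
\item[(i)] If $f_i^+f_i^-\leq0$, then $J_i\geq0$. For $o_i>0$ this follows from $a_i^+a_i^-/o_i\geq\max\{a_i^+,a_i^-\}$. For $o_i=0$ both values must be zero.
\item[(ii)] $J_i+c_i^+(f_i^+)^2\geq0$ and $J_i+c_i^-(f_i^-)^2\geq0$. Indeed the first expression equals $\frac{a_i^-}{o_im_i^-}(a_i^+f_i^+-m_i^-f_i^-)^2$ for $o_i>0$, and it equals $0$ for $o_i=0$. The second one is symmetric.
\end{itemize}

Let $\varphi_i$ be the average of $f_i^+$ and $f_{i+1}^-$ with weights $c_i^+$ and $c_{i+1}^-$. The $i$-th fraction in \eqref{eq:hexagon} equals $c_i^+(f_i^+-\varphi_i)^2+c_{i+1}^-(f_{i+1}^--\varphi_i)^2$. So the left-hand side of \eqref{eq:hexagon} is
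\begin{equation}\label{eq:nodes}
\sum_i\Big(J_i+c_i^+(f_i^+-\varphi_i)^2+c_i^-(f_i^--\varphi_{i-1})^2\Big).
\end{equation}

By definition $a_i^+f_i^++a_i^-f_i^-=p_{i,i-1}-p_{i,i+1}$, and these three quantities sum to zero. Hence, if we subtract the same number $\lambda$ from all the $f_i^\pm$ and all the $\varphi_i$, then \eqref{eq:nodes} decreases by $\lambda^2\sum_i(a_i^++a_i^-)$. It therefore suffices to prove that \eqref{eq:nodes} is nonnegative after such a shift. We take as $\lambda$ the median of $\varphi_1,\varphi_2,\varphi_3$. After the shift, $\varphi_i\varphi_{i-1}\leq0$ for every $i$.

Now each summand of \eqref{eq:nodes} is nonnegative. If $f_i^+f_i^-\leq0$, this follows from (i). Otherwise $f_i^+$ and $f_i^-$ have the same sign, so $f_i^+\varphi_i\leq0$ or $f_i^-\varphi_{i-1}\leq0$. Accordingly $(f_i^+-\varphi_i)^2\geq(f_i^+)^2$ or $(f_i^--\varphi_{i-1})^2\geq(f_i^-)^2$, and (ii) applies.
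\end{proof}

We sum Lemma \ref{lem:triangle} over all triangles. Fix an edge $uv$. For each common neighbor $z$ of $u$ and $v$, let $\alpha_z=m_{uz}/a_{uv}$ and $\beta_z=m_{vz}/a_{vu}$. Then $\sum_z\alpha_z\leq1$ and $\sum_z\beta_z\leq1$. In the resulting lower bound on $T$, the coefficient of $-m_{uv}(\xi_{uv}+\xi_{vu})^2$ is
$$
a_{uv}a_{vu}n_un_v\sum_z\frac{\alpha_z\beta_z}{\alpha_zn_v+\beta_zn_u}\leq a_{uv}a_{vu}n_un_v\sum_z\frac{\alpha_zn_u+\beta_zn_v}{(n_u+n_v)^2}\leq\frac{a_{uv}a_{vu}n_un_v}{n_u+n_v}.
$$
The first inequality holds term by term, as it amounts to $n_un_v(\alpha_z-\beta_z)^2\geq0$. Hence the right-hand side of \eqref{eq:squares} is nonnegative. This proves \eqref{eq:gain} and Lemma \ref{lem:half}.

\subsection{Convex Combinations of Two Clusterings}
\label{sec:bipoint}

These are the bi-point solutions of Jain and Vazirani \cite{JV01}. We round them by greedy merging in the style of Ward \cite{W63}.

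\begin{lemma}\label{lem:ward}
Let $P$ and $Q$ be partitions of the same demands into $k_1<k_2$ clusters, with costs $p^2$ and $q^2$ respectively ($p,q\geq 0$). For each integer $h\in[k_1,k_2]$ one can compute in polynomial time a partition into $h$ clusters of cost at most $q^2+\frac{k_2-h}{k_2-k_1}(p+q)^2$.
\end{lemma}
\begin{proof}
Assign each cluster $B\in Q$ to the centroid of $P$ that is closest to $\mu_B$. This splits $Q$ into at most $k_1$ groups. Let $W$ be the increase in cost caused by merging each group into a single cluster. Denote by $P(j)$ and $Q(j)$ the clusters that contain $j$. By Minkowski's inequality,
$$
W\leq\sum_jd^2(\mu_{Q(j)},\mu_{P(j)})\leq(p+q)^2 .
$$

Consider a group $B_1,\ldots,B_m$ with union $C$. Merging only $B_a$ and $B_b$ costs $\omega_{ab}=\frac{|B_a||B_b|}{|B_a|+|B_b|}d^2(\mu_{B_a},\mu_{B_b})$. By \eqref{eq:merge}, merging the whole group costs $\sum_{a<b}\frac{|B_a|+|B_b|}{|C|}\omega_{ab}$, and these coefficients sum to $m-1$.

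Suppose that there are currently $h'>k_1$ clusters and that completing all the merges would cost $W'$. By the above, some two clusters in the same group can be merged at cost at most $W'/(h'-k_1)$. This merge decreases $W'$ by exactly its cost, so the ratio $W'/(h'-k_1)$ does not decrease as long as $h'>k_1$. We repeat until $h$ clusters are left. At that point $W'\geq\frac{h-k_1}{k_2-k_1}W$, so we have spent at most $\frac{k_2-h}{k_2-k_1}W$.
\end{proof}

We will also use the following inequality, valid for $p,q\geq0$ and $\theta\in[0,1]$:
\begin{equation}\label{eq:bipoint}
\min\{p^2,\ q^2+\theta(p+q)^2\}\leq2\big(\theta p^2+(1-\theta)q^2\big).
\end{equation}
It is clear for $p\leq q$. For $p>q$, let $\theta_0=\frac{p-q}{p+q}$. If $\theta\geq\theta_0$, the right-hand side is at least $2(q^2+(p-q)^2)\geq p^2$. The second term of the minimum equals $q^2$ at $\theta=0$ and $p^2$ at $\theta=\theta_0$. It is thus at most the right-hand side at both points, and by linearity on all of $[0,\theta_0]$.

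\subsection{Putting the Components Together}
\label{sec:together}

Let $x$ be a fractional partition as in Theorem \ref{thr:two}. Half-integral fractional partitions are a special case. If two clusters $C,C'$ of the support intersect, then $x_C+x_{C'}=1$. Consider a connected component $K$ of the intersection graph of the support, and let $k_K=\sum_{C\in K}x_C\geq1$ and $L_K=\sum_{C\in K}x_Cw_C$.

We construct some partitions of the demands covered by $K$. For an integer $h$, let $f_K(h)$ be the cost of the best one with at most $h$ clusters, and extend $f_K$ to real arguments by linear interpolation. We claim that $f_K(k_K)\leq2L_K$. There are three possibilities.
\begin{itemize}
\item $K$ is a single cluster of value $1$. We keep this cluster.
\item All the clusters of $K$ have value $\frac12$. Lemma \ref{lem:half} gives $f_K(k_K)\leq f_K(\lfloor k_K\rfloor)\leq2L_K$.
\item The values in $K$ are $\theta$ and $1-\theta$ for some $\theta\in(0,1)$, $\theta\neq\frac12$. Then the clusters of value $\theta$ form a partition $P$, and the others form a partition $Q$. With the notation of Lemma \ref{lem:ward}, we can assume $k_1\leq k_2$. We have $k_K=\theta k_1+(1-\theta)k_2$ and $L_K=\theta p^2+(1-\theta)q^2$. If $k_1=k_2$, we keep the cheaper partition. Otherwise we use $P$ and the partitions of Lemma \ref{lem:ward}. The bound in that lemma is linear in $h$, so $f_K(k_K)\leq\min\{p^2,q^2+\theta(p+q)^2\}$. The claim follows from \eqref{eq:bipoint}.
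\end{itemize}

It remains to make the numbers $k_K$ integral. While two of them are fractional, we increase one and decrease the other by the same amount until one becomes an integer. The sum $\sum_Kf_K(k_K)$ is linear along this move, so one of the two directions does not increase it. If a single fractional number is left, we round it up. The resulting integers sum to at most $\lceil\sum_Cx_C\rceil\leq k$, and the corresponding partitions cost at most $2\sum_KL_K=2L$ in total. Theorem \ref{thr:two} follows.

\end{document}
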